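# The price of ambiguity and lies relative to bandit feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounds of (Auer and Long, Machine Learning, 1999) and (Geneson and Tang, 2024) measure the cost of weak feedback against standard feedback. We ask what ambiguous or unreliable feedback costs when it is measured against bandit feedback instead. For $k\ge3$ labels, we show that receiving a single YES or NO for $r\ge2$ guesses multiplies the bandit mistake bound by $\Theta(k^r\ln r)$ in the worst case, with leading constant $1$ as $r\to\infty$. The known examples give only $k^{r-1}$. We also show that the bandit mistake bound is not submultiplicative: the worst-case bound for a product of $r\ge2$ families with bound $B$ is $B^{r+1-o(1)}$. Finally, we show that a fixed number $\eta$ of lies can multiply an arbitrarily large bandit mistake bound by $\Theta(\min(\eta+1,k))$, and by no more.

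## 1 Introduction

We study the mistake-bound model of online learning [1, 10]. An adversary hides a function $f$ from a known family $F$ and presents inputs one at a time. A deterministic learner guesses the value of $f$ on each input. In the standard model the correct value is then revealed, while in the bandit model the learner only hears YES or NO. The optimal worst-case numbers of mistakes in these models are denoted $\mathrm{opt}_{\rm std}(F)$ and $\mathrm{opt}_{\rm bs}(F)$. The second quantity is also known as the bandit Littlestone dimension [3]. For families with codomain of size $k$, the largest possible ratio between the two is $(1+o(1))k\ln k$ [6, 12].

Auer and Long [2] considered feedback that is weaker still. In the $r$-delayed ambiguous reinforcement model, a round consists of $r$ inputs, each of which must be answered before the next is shown. The learner is only told whether all $r$ guesses were correct. We write $\mathrm{opt}_{{\rm amb},r}(F)$ for the optimal number of rounds that end in NO. If the $r$ inputs are shown together, we obtain the bandit model for the family $\mathrm{CART}_r(F)$ of maps $(x_1,\dots,x_r)\mapsto(f(x_1),\dots,f(x_r))$ with $f\in F$. For fixed $r$, Geneson and Tang [8] proved that
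$$\mathrm{opt}_{\rm bs}(\mathrm{CART}_r(F))\le \mathrm{opt}_{{\rm amb},r}(F)\le(1+o(1))(k^r\ln k)\,\mathrm{opt}_{\rm std}(F),$$
which matches a lower bound of Feng et al. [4] for linear functions.

This bound charges for two losses at once. The learner is not told the correct values, and it is not told which guess was wrong. We ask for the price of the second loss alone: *if $F$ can be learned with $B$ mistakes from bandit feedback, how many mistakes are needed when the feedback is ambiguous?* To our knowledge, this question has not been raised before.

The results above place the price between $(1-o(1))k^{r-1}$ and $(1+o(1))k^r\ln k$. The natural guess is $k^{r-1}$. It is the quotient of the two known prices, it is attained by linear functions, and it is correct when $r=1$. We show that this guess is wrong for every $r\ge2$. For all $k\ge3$ and $r\ge 2$, we prove that
$$H_r\,k^r\le\sup_F\frac{\mathrm{opt}_{\rm bs}(\mathrm{CART}_r(F))}{\mathrm{opt}_{\rm bs}(F)}\le\sup_F\frac{\mathrm{opt}_{{\rm amb},r}(F)}{\mathrm{opt}_{\rm bs}(F)}\le c_r\,k^r .$$
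The suprema are over families with codomain of size $k$ and $0<\mathrm{opt}_{\rm bs}(F)<\infty$, and
$$H_r=1+\frac12+\dots+\frac1r,\qquad c_r=\min_{0<\alpha<1/r}\frac{\ln(1/\alpha)}{1-r\alpha}.$$
Both constants are $(1+o(1))\ln r$. For $r=2$, the price lies between $1.5k^2$ and $2.68k^2$.

We next consider closure bounds. Given families $F_1,\dots,F_r$ on a common domain and a function $g$, let $\mathrm{COMPOSE}(F_1,\dots,F_r,g)$ consist of the functions $g(f_1,\dots,f_r)$ with $f_i\in F_i$. The papers [2, 8] bound its standard mistake bound when the families are binary. We allow arbitrary codomains and work in the bandit model.

Suppose that $\mathrm{opt}_{\rm bs}(F_i)\le B$ for each $i$. Families of constant functions show that the composition can require $(B+1)^r-1$ mistakes, so one might expect a submultiplicative law. We show that for fixed $r\ge2$ the worst case is between
$$\Omega\!\left(\frac{B^{r+1}}{(\ln B)^{2r}}\right)\quad\text{and}\quad O(B^{r+1}).$$
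The same bounds hold for $\mathrm{CART}_r(F)$ and for the direct sums of Hanneke, Moran, and Waknine [9]. In particular, learning two functions at once can cube the number of mistakes, up to logarithmic factors.

Finally, we ask the same question about lies. Let $\mathrm{opt}_{\rm ag}(F,\eta)$ be the optimal number of NO answers in the bandit model when up to $\eta$ answers may be false. (Counting wrong guesses instead changes this by at most $\eta$.) Bounds in terms of $\mathrm{opt}_{\rm std}(F)$ were proved in [2, 5, 8]. In a closely related formulation, Geneson, Li, and Tang [7] obtained the sharp order $O((k\ln k)\,\mathrm{opt}_{\rm std}(F)+k\eta)$, in which the lies contribute an additive term.

We show that no bound of the form $O(\mathrm{opt}_{\rm bs}(F)+k\eta)$ exists. Define
$$\lambda(k,\eta)=\limsup_{B\to\infty}\frac1B\max\{\mathrm{opt}_{\rm ag}(F,\eta): F\text{ has codomain of size }k,\ \mathrm{opt}_{\rm bs}(F)\le B\}.$$
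For all $k\ge2$ and $\eta\ge1$, we prove that
$$\tfrac12\min(\eta+1,k)<\lambda(k,\eta)\le\min(\eta+1,k).$$
The upper bound is sharp to the leading term when $\eta/k\to0$ and when $\eta/k\to\infty$. Thus, when $k$ is much larger than $\eta$, it is asymptotically optimal in the worst case to restart the learner each time that it exceeds its mistake bound.

Our upper bounds adapt the voting arguments of [2, 8, 12], and the main contribution is the lower bounds. Sections 2 and 3 describe the strategies for the upper and lower bounds. In Section 4 we treat delayed ambiguous reinforcement, in Section 5 we prove the closure bounds, and in Section 6 we treat lies. Section 7 lists some open problems.

## 2 Upper bound strategy

We use weighted majority voting [11] among copies of a learner, as in [2, 8, 12]. In those papers the copies are standard learners, so a copy that errs must be split according to the possible correct values. Our copies are bandit learners, which only need to be told that a guess was wrong.

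We assume that every bandit learner forgets the rounds in which it hears YES. This costs nothing, since the remaining rounds form a legal run of the learner. We also assume that it only guesses values that its family takes on the given input, since any other guess is wrong and reveals nothing. A copy is *truthful* if every NO that it has been given is correct for the hidden function.

**Lemma 2.1.** *Suppose that the copies have initial total weight $n$, and that the weights change only after a NO. Suppose that after each NO, copies holding at least a $1/K$ fraction of the weight are each replaced by offspring whose total weight is at most $1-\gamma$ times that of their parent. If some copy always has weight at least $\omega$, then there are at most $(K/\gamma)\ln(n/\omega)$ NO answers.*

*Proof.* After $M$ such answers, we have $\omega\le n(1-\gamma/K)^M\le ne^{-\gamma M/K}$. ∎

**Lemma 2.2.** *Suppose that there are $k$ possible outputs and $n$ learners, one of which makes at most $d$ mistakes on the hidden function on every input sequence. Then they can be combined into a bandit learner that makes at most $2k(\ln n+d)$ mistakes.*

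*Proof.* Give each learner weight $1$ and guess an output of greatest total weight. After a mistake, pass the NO to the learners that voted for that output and halve their weights. Now apply Lemma 2.1 with $K=k$, $\gamma=1/2$, and $\omega=2^{-d}$. ∎

## 3 Lower bound strategy

Each of our families is a union of many easy subfamilies, and each subfamily is disguised by a random mask. With ambiguous or unreliable feedback, some mask survives every sequence of guesses for a long time. With bandit feedback, the learner can discard almost all of the masks and then try the rest one at a time. This section contains the parts of the argument that are common to the three constructions.

**Transcripts and masks.** Fix integers $k\ge2$ and $r,E,L\ge1$. Let $Q=\mathbb Z_k^r$ and $T=EL$. Divide the *times* $1,\dots,T$ into $E$ consecutive *epochs* of length $L$. For strings over $Q$, write $v\preceq v'$ if $v$ is a prefix of $v'$.

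An *input* is a pair $(v,j)$ with $v\in Q^{t-1}$, $1\le t\le T$, and $1\le j\le r$. Its time is $t$, and its epoch is the epoch containing $t$. Its *stem* is the prefix of $v$ that covers all earlier epochs, which has length $L\lfloor (t-1)/L\rfloor$.

We use strings in $Q^T$ both as *masks* $\mu$ and as *transcripts* $\pi$. Each construction defines a function $f_{\mu,\pi}$ from the inputs to $\mathbb Z_k$ for every pair $(\mu,\pi)$, and declares some pairs to be *admissible*. In every construction,
$$f_{\mu,\pi}(x)=0\quad\text{if the stem of $x$ is not a prefix of $\pi$},$$
so we only specify $f_{\mu,\pi}$ on the other inputs. Let $n=\lceil rT\log_2k\rceil+2$. After choosing masks $\mu^1,\dots,\mu^n$, we take
$$F=\{f_{\mu^a,\pi}:1\le a\le n,\ (\mu^a,\pi)\text{ is admissible}\}.$$
The masks are chosen with the next lemma. A *test* is a set of masks, and a mask *passes* the test if it belongs to the set.

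**Lemma 3.1.** *Suppose that for each $\pi$, a uniformly random mask is admissible with $\pi$ with probability at least $1/2$. Consider at most $J$ tests, each of which a uniformly random mask passes with probability at most $n^{-2}$. Let $m=\lceil\ln(4J)/\ln n\rceil$. Then there exist $\mu^1,\dots,\mu^n$ such that every transcript is admissible with some $\mu^a$, and every test is passed by fewer than $m$ of the $\mu^a$.*

*Proof.* Choose the masks independently and uniformly. The first property fails with probability at most $k^{rT}2^{-n}\le1/4$. The second fails with probability at most $J\binom nm n^{-2m}\le Jn^{-m}\le1/4$. ∎

**The adversary.** In round $t$, let $v\in Q^{t-1}$ list the learner's guesses in the earlier rounds. The adversary presents $(v,1),\dots,(v,r)$ together and answers NO. After $T$ rounds the guesses form a transcript $\pi$, and the adversary selects $f_{\mu^a,\pi}\in F$ for an admissible $\mu^a$. We call this the *transcript adversary*. In each construction we check which of its answers are true.

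**The bandit learner.** Let the hidden function be $f_{\mu,\pi}$, where $\mu$ is one of the $n$ masks and $(\mu,\pi)$ is admissible. The learner keeps a stem $w\preceq\pi$, which is initially empty. An input is *old* if its stem is a proper prefix of $w$, and *current* if its stem equals $w$. Note that $w$ covers the whole epoch of every old input.

On all other inputs, the learner guesses $0$. If this guess is wrong, then the stem of the input is a prefix of $\pi$ but not of $w$. It therefore properly extends $w$, and the learner replaces $w$ by it. This happens fewer than $E$ times. A maximal period during which $w$ is unchanged is a *phase*. Current inputs from different phases lie in different epochs.

Each construction supplies a number $d$ and two *local learners* for each mask, both of which may read $w$. When its mask is the true one, the first makes at most $d$ mistakes on the current inputs of a phase, and the second makes at most $d$ mistakes on old inputs in total. Put
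$$S=2k(\ln n+d).$$
The learner always handles old inputs by Lemma 2.2, with at most $S$ mistakes in total. It can also apply Lemma 2.2 to the current inputs for the rest of a phase, with at most $S$ mistakes in that phase. We call this the *general vote*.

The general vote is too expensive to use in every phase. So the learner starts with an *opening*, which depends on the construction and produces a test that the true mask passes. It then uses the following lemma.

**Lemma 3.2.** *Suppose that at the start of a phase with stem $w$, the learner has a list of at most $m$ masks that includes the true mask. Then it can make at most $(d+1)\left(\frac{T-|w|}{L}+m\right)$ further mistakes on current inputs.*

*Proof.* Run the local learner for the first mask on the list, restarting it in each new phase. If a run makes $d+1$ mistakes, delete its mask and start a run for the next mask. The true mask is never deleted. At most $(T-|w|)/L$ phases remain and there are fewer than $m$ deletions, which bounds the number of runs. ∎

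Consequently, if the opening makes at most $N$ mistakes on current inputs, whether or not it ever finishes, then
$$\mathrm{opt}_{\rm bs}(F)\le E+S+N+(d+1)(E+m).\tag{1}$$

## 4 Delayed ambiguous reinforcement

We start with the upper bound. It uses the voting rule of Geneson and Tang [8], in which a copy drops out of a round as soon as it loses a vote.

**Theorem 4.1.** *If $r\ge2$ and $F$ takes at most $k$ values on each input, then $\mathrm{opt}_{{\rm amb},r}(F)\le c_rk^r\,\mathrm{opt}_{\rm bs}(F)$.*

*Proof.* Let $B=\mathrm{opt}_{\rm bs}(F)$ and $0<\alpha<1/r$. Begin with one copy of an optimal bandit learner, of weight $1$. During a round, each copy makes all of its guesses from the state that it had at the start of the round. For the $j$th input, we take a weighted vote among the copies that agreed with our first $j-1$ guesses. The copies that agree with all $r$ guesses therefore hold at least a $k^{-r}$ fraction of the weight.

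After a NO, replace each of these copies by $r$ offspring, each with $\alpha$ times its weight. The $j$th offspring is told that its guess for the $j$th input was wrong. One of the $r$ guesses really was wrong, so a truthful copy has a truthful offspring. A truthful copy has been given at most $B$ NO answers, so some copy always has weight at least $\alpha^B$. Lemma 2.1 gives the bound $k^rB\ln(1/\alpha)/(1-r\alpha)$. ∎

Taking $\alpha=1/(2r)$ shows that $c_r\le2\ln(2r)$. Taking $\alpha=1/(r\ln r)$ for large $r$ shows that $c_r\le(1+o(1))\ln r$, and taking $\alpha=0.1867$ shows that $c_2<2.68$.

**Theorem 4.2.** *For all $k\ge3$, $r\ge2$, and $\rho<H_rk^r$, there is a finite family $F$ with codomain of size $k$ such that $\mathrm{opt}_{\rm bs}(\mathrm{CART}_r(F))>\rho\,\mathrm{opt}_{\rm bs}(F)$.*

*Proof.* Fix $0<\varepsilon<1$ and let $\ell$ be a large integer. The implied constants in this proof depend on $k$, $r$, and $\varepsilon$. We use the strategy of Section 3 with
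$$E=\ell^2,\qquad L=\lfloor(1-\varepsilon)H_rk^r\ell\rfloor .$$

*The family.* Let $u_1,\dots,u_r$ be the unit vectors in $Q$. Given $\mu$ and $\pi$, put $z_t=\pi_t-\mu_t$ and scan each epoch from left to right as follows. Wait for a time $\tau$ with $z_\tau=0$, and open a *window* at $\tau$. The window closes at the first time $t$ for which $r-1$ distinct unit vectors occur among $z_{\tau+1},\dots,z_t$, or at the end of the epoch if that comes first. The window consists of the times $\tau,\dots,t$, and the waiting resumes at $t+1$.

The *direction* of a window is the least $j$ such that $u_j$ does not occur in it. Let $D(\mu,\pi)$ be the set of pairs $(\tau,j)$ for which a window with direction $j$ opens at $\tau$. The pair $(\mu,\pi)$ is admissible if every epoch has at most $\ell$ windows.

For an input $(v,j)$ with time $t$, carry out the same scan with $v$ in place of $\pi$. If a window has opened in the epoch of $t$ and has not closed before time $t$, let $\tau(\mu,v)$ be its opening time. Otherwise let $\tau(\mu,v)=t$. Define
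$$f_{\mu,\pi}(v,j)=\mu_{t,j}+\mathbf 1\big[(\tau(\mu,v),j)\in D(\mu,\pi)\big].$$

*Admissibility.* For fixed $\pi$ and uniform $\mu$, the $z_t$ are independent and uniform. Imagine that an epoch continues forever. Then the waiting times between consecutive closings are independent and identically distributed. Each is a sum of geometric variables with means
$$k^r,\ \frac{k^r}{r},\ \frac{k^r}{r-1},\ \dots,\ \frac{k^r}{2},$$
so it has mean $H_rk^r$. If the epoch has more than $\ell$ windows, then the first $\ell$ waiting times sum to at most $L$. By the Chernoff bound, this has probability $e^{-\Omega(\ell)}$. There are only $\ell^2$ epochs, so the first hypothesis of Lemma 3.1 holds for large $\ell$.

*The adversary.* Consider round $t$ of the transcript adversary, and let $v=\pi_1\cdots\pi_{t-1}$. Suppose that $t$ lies in a window with opening time $\tau$ and direction $j$. Then $\tau(\mu,v)=\tau$, so the correct tuple is $\mu_t+u_j$. This differs from $\pi_t$ because $z_t\ne u_j$. If $t$ lies in no window, then the correct tuple is $\mu_t$, which differs from $\pi_t$ because $z_t\neq0$. Thus all $T$ answers are true.

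*Local learners.* On old inputs, the value of $f_{\mu,\pi}$ can be computed from $\mu$ and $w$. On current inputs, the local learner keeps a set $D'$, initially empty, and guesses $\mu_{t,j}+\mathbf 1[(\tau(\mu,v),j)\in D']$. After a mistake, it adds $(\tau(\mu,v),j)$ to $D'$. When $\mu$ is the true mask, each mistake finds a new element of $D(\mu,\pi)$ in the current epoch. So we can take $d=\ell$.

*Tests.* Let $U=\lceil2k^r\ln n\rceil$. A test is given by a transcript $\pi$, inputs $x_1,\dots,x_U$ from distinct epochs whose stems are prefixes of $\pi$, and values $y_1,\dots,y_U$. A mask $\mu$ passes if $f_{\mu,\pi}(x_i)\ne y_i$ for all $i$.

The $i$th condition is determined by $y_i$, the time and index $j$ of $x_i=(v,j)$, and the parts of $v$ and $\pi$ in the epoch of $x_i$. So there are at most $J=(Trk^{2rL+1})^U$ distinct tests, which gives $m=O(UL/\ln n)=O(\ell)$.

We claim that a uniform mask violates the $i$th condition with probability at least $k^{-r}$. Let $t$ be the time of $x_i=(v,j)$, and condition on all entries of $\mu$ except $\mu_t$. This fixes $\tau(\mu,v)$. All choices of $\mu_t$ with $z_t\notin\{0,u_1,\dots,u_r\}$ give the same set $D(\mu,\pi)$. For these choices, $f_{\mu,\pi}(x_i)=\mu_{t,j}+b$ with a fixed $b\in\{0,1\}$.

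Since $r\ge2$, there is a choice of $\mu_t$ for which $\mu_{t,j}=y_i-b$ and some other coordinate of $z_t$ equals $2$. Since $k\ge3$, this choice has $z_t\notin\{0,u_1,\dots,u_r\}$, which proves the claim. The $U$ conditions involve different epochs of $\mu$, so a uniform mask passes with probability at most $(1-k^{-r})^U\le n^{-2}$. We choose the masks by Lemma 3.1.

*The opening.* The learner uses the general vote until it has completed $U$ phases that each contain a mistake on a current input. This costs at most $N=US$ mistakes. It selects one such mistake from each of these phases. The selected inputs are now old, so the learner can evaluate the corresponding test using $w$. The true mask passes this test, so Lemma 3.2 applies.

Since $S=O(\ell)$ and $U=O(\ln\ell)$, inequality (1) gives $\mathrm{opt}_{\rm bs}(F)\le\ell^3+O(\ell^2)$. On the other hand,
$$\mathrm{opt}_{\rm bs}(\mathrm{CART}_r(F))\ge T\ge(1-\varepsilon)H_rk^r\ell^3-\ell^2 .$$
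The theorem follows by taking $\varepsilon$ small and then $\ell$ large. ∎

**Corollary 4.3.** *For $k\ge3$ and $r\ge2$, the suprema of $\mathrm{opt}_{{\rm amb},r}(F)/\mathrm{opt}_{\rm bs}(F)$ and $\mathrm{opt}_{\rm bs}(\mathrm{CART}_r(F))/\mathrm{opt}_{\rm bs}(F)$ over families with codomain of size $k$ both lie in $[H_rk^r,c_rk^r]$. In particular, both are $(1+o(1))k^r\ln r$ as $r\to\infty$, uniformly in $k$.*

## 5 Closure bounds

In this section the codomains are unrestricted. Raman et al. [14] observed that a family $F$ takes at most $\mathrm{opt}_{\rm bs}(F)+1$ values on each input, since the adversary can repeat that input. Together with Theorem 4.1, this gives
$$\mathrm{opt}_{{\rm amb},r}(F)\le c_r(B+1)^rB\quad\text{whenever }\mathrm{opt}_{\rm bs}(F)\le B.\tag{2}$$
A similar bound holds for compositions. As in the closure bound of [8], we vote among tuples of learners.

**Theorem 5.1.** *If $r\ge2$ and $\mathrm{opt}_{\rm bs}(F_i)\le B_i$ for $1\le i\le r$, then for every function $g$ we have*
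$$\mathrm{opt}_{\rm bs}(\mathrm{COMPOSE}(F_1,\dots,F_r,g))\le c_r\Big(\prod_{i=1}^r(B_i+1)\Big)\sum_{i=1}^rB_i .$$

*Proof.* Let the hidden function be $g(f_1,\dots,f_r)$. A copy is now a tuple of optimal bandit learners for $F_1,\dots,F_r$. On input $x$, the copies propose at most $K=\prod_i(B_i+1)$ different tuples of values. We choose a tuple $(y_1,\dots,y_r)$ of greatest weight and guess $g(y_1,\dots,y_r)$.

If this guess is wrong, then $y_i\ne f_i(x)$ for some $i$. We replace each copy that proposed the chosen tuple by $r$ offspring, each with $\alpha$ times its weight. In the $i$th offspring, only the $i$th learner is given a NO. There is always a truthful copy, and its weight is at least $\alpha^{B_1+\dots+B_r}$. Apply Lemma 2.1 with $\gamma=1-r\alpha$ and optimize over $\alpha$. ∎

To show that the exponent $r+1$ is correct, we need a family with a gap of order $k^r$ whose bandit mistake bound is only slightly larger than $k$. We obtain one by dropping the windows, which greatly reduces the number of tests.

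**Theorem 5.2.** *Fix $r\ge2$. For every sufficiently large $k$, there is a finite family $F$ with codomain of size $k$ such that*
$$\mathrm{opt}_{\rm bs}(F)=O(k\ln^2k)\quad\text{and}\quad\mathrm{opt}_{\rm bs}(\mathrm{CART}_r(F))=\Omega(k^{r+1}\ln^2k).$$

*Proof.* The implied constants depend only on $r$. We use the strategy of Section 3 with
$$E=\lceil k\ln k\rceil,\qquad \ell=\lceil\log_2(2E)\rceil,\qquad L=\lfloor \ell k^r/6\rfloor .$$
Thus $T=\Theta(k^{r+1}\ln^2k)$ and $\ln n=\Theta(\ln k)$. For an input $(v,j)$ with time $t$, define
$$f_{\mu,\pi}(v,j)=\mu_{t,j}+\mathbf 1[\,j=1\text{ and }\pi_t=\mu_t\,].\tag{3}$$
The pair $(\mu,\pi)$ is admissible if $\pi_t=\mu_t$ for at most $\ell$ times in each epoch. For a uniform mask, a given epoch violates this condition with probability at most
$$\binom L\ell k^{-r\ell}\le(e/6)^\ell\le\frac1{2E}.$$
So the first hypothesis of Lemma 3.1 holds. By (3), the correct tuple in round $t$ of the transcript adversary is never $\pi_t$, so all $T$ of its answers are true.

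On old inputs, the local learner computes (3) from $\mu$ and $w$. On current inputs, it guesses $\mu_{t,j}$ unless it has already made a mistake with the same $t$ and $j$, in which case it guesses $\mu_{t,j}+1$. So we can take $d=\ell$, and $S=O(k\ln k)$.

Let $U=\lceil4k\ln n\rceil$. A test is given by an index $j$, by $U$ distinct pairs $(t,y)$, and by a symbol $\pi_t\in Q$ for each time $t$ that occurs in a pair. A mask passes if the right side of (3) differs from $y$ for each of the pairs. There are at most $J=r(Tk^{r+1})^U$ tests, so $m=O(U)=O(k\ln k)$.

For a uniform mask, the right side of (3) takes each value with probability at least $(k^{r-1}-1)/k^r\ge1/(2k)$. If a time occurs in $b$ of the pairs, then its $b$ conditions all hold with probability at most $1-b/(2k)\le e^{-b/(2k)}$. Different times are independent, so a uniform mask passes with probability at most $e^{-U/(2k)}\le n^{-2}$. We choose the masks by Lemma 3.1.

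It remains to describe the opening. Within a phase, all current inputs with the same $t$ and $j$ have the same value. The learner guesses any value that has not yet been refuted for that $t$ and $j$. After $rU$ mistakes of this kind, some index $j$ has $U$ distinct refuted pairs $(t,y)$. The learner then finishes the phase with the general vote. At that point $w$ contains all of the relevant symbols $\pi_t$, so the learner has a test that the true mask passes.

Hence we can take $N=rU+S$, and (1) gives $\mathrm{opt}_{\rm bs}(F)=O(k\ln^2k)$. ∎

**Corollary 5.3.** *Fix $r\ge2$. Over all families $F,F_1,\dots,F_r$ with bandit mistake bound at most $B$ and all functions $g$, the maximum possible value of each of*
$$\mathrm{opt}_{{\rm amb},r}(F),\qquad \mathrm{opt}_{\rm bs}(\mathrm{CART}_r(F)),\qquad \mathrm{opt}_{\rm bs}(\mathrm{COMPOSE}(F_1,\dots,F_r,g))$$
*is $O(B^{r+1})$ and $\Omega(B^{r+1}/(\ln B)^{2r})$.*

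*Proof.* The upper bounds follow from (2) and Theorem 5.1. For the first two lower bounds, apply Theorem 5.2 with $k=\lfloor\beta B/\ln^2B\rfloor$ for a sufficiently small constant $\beta>0$.

For the third, take the same family $F$, let $F_j=\{v\mapsto f(v,j):f\in F\}$, and let $g$ be the identity on $Q$. Then $\mathrm{opt}_{\rm bs}(F_j)\le B$. The composition contains the map $v\mapsto(f(v,1),\dots,f(v,r))$ for each $f\in F$, so the transcript adversary still forces $T$ mistakes. ∎

The $r$-fold direct sum of $F$ consists of the maps $(x_1,\dots,x_r)\mapsto(f_1(x_1),\dots,f_r(x_r))$ with $f_1,\dots,f_r\in F$ [9]. It contains $\mathrm{CART}_r(F)$, and it is a composition of $r$ families with the same bandit mistake bound as $F$. So Corollary 5.3 also applies to direct sums.

## 6 Agnostic learning

Fix $k\ge2$ and $\eta\ge1$, and let $h=\min(\eta+1,k)$. The implied constants in this section may depend on $k$ and $\eta$.

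**Theorem 6.1.** *If $F$ has codomain of size $k$ and $\mathrm{opt}_{\rm bs}(F)\le B$, where $B\ge3$, then*
$$\mathrm{opt}_{\rm ag}(F,\eta)\le\min\big((\eta+1)(B+1)-1,\ kB+O(\sqrt B\ln B)\big).$$
*In particular, $\lambda(k,\eta)\le h$.*

*Proof.* For the first bound, run an optimal bandit learner and restart it whenever it has received $B+1$ NO answers. Each completed run contains a lie, so at most $\eta$ runs are completed.

For the second bound, let $\gamma=B^{-1/2}$ and take weighted votes among copies of the learner, starting with one copy of weight $1$. After a NO, each copy that voted for our guess has two offspring. One accepts the NO and has its weight multiplied by $1-\gamma-\gamma^2$. The other ignores the NO and has its weight multiplied by $\gamma^2$. The line of descent that accepts exactly the true answers always has weight at least $(1-\gamma-\gamma^2)^B\gamma^{2\eta}$. The bound follows from Lemma 2.1 with $K=k$. ∎

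For the lower bound, the positions of the lies will depend on the transcript. We arrange that a bandit learner who controls slightly more than a $1/h$ fraction of the transcript can force one of its own rounds to be such a position. The rule that achieves this is a version of the Misra–Gries algorithm for finding frequent elements [13].

**Theorem 6.2.** *Let $p=\lfloor\eta/(h-1)\rfloor$. Then*
$$\lambda(k,\eta)\ge\frac{h}{1+\frac{h-1}{pk}} .$$

*Proof.* Fix $0<\varepsilon<1$ and let $\ell$ be large. We use the strategy of Section 3 with
$$r=1,\qquad E=p\ell^2,\qquad L=\lfloor(1-\varepsilon)k\ell\rfloor,$$
and we write $v$ for the input $(v,1)$. Divide the times into $p$ *segments* of length $T/p$.

Each segment of a transcript $\pi$ is processed with counters numbered $1,\dots,h-1$, which start at zero. At time $t$, we apply the following rules.

- If $\pi_t=i\in\{1,\dots,h-1\}$, then counter $i$ increases by $1$. If it was zero, then $t$ becomes its *owner*.
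- If $\pi_t=0$ and all counters are positive, then all counters decrease by $1$. A counter that reaches zero loses its owner.
- In all other cases, nothing happens.

Let $C(\pi)$ be the set of times that own a counter at the end of their segment. Then $|C(\pi)|\le p(h-1)\le\eta$.

Given a set $R$ of times and a string $v$ of length $t-1$, consider the counters just before time $t$. We define the *recommended symbol* for $v$ and $R$ as follows. If some counter has an owner in $R$, it is the least index of such a counter. Otherwise, if some counter is zero, it is the least index of a zero counter. Otherwise it is $0$. Note that it depends on $R$ only through the times before $t$.

**Lemma 6.3.** *Suppose that for every $t\in R$, the symbol $\pi_t$ is recommended for $\pi_1\cdots\pi_{t-1}$ and $R$. If $R\cap C(\pi)=\emptyset$, then each segment contains at most $T/(ph)$ elements of $R$.*

*Proof.* Fix a segment. A time in $R$ becomes an owner only when no counter has an owner in $R$, so at most one counter has an owner in $R$ at any moment. Let $\kappa$ be the value of that counter, or $0$ if there is none. Let $\delta$ be the number of decreasing steps so far.

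The sum $\kappa+\delta$ never decreases, and it increases by $1$ at each time in $R$. At the end of the segment we have $\kappa=0$, so the segment contains at most $\delta$ elements of $R$. Each decreasing step takes one time and cancels $h-1$ increasing steps. Hence $h\delta\le T/p$. ∎

*The family.* For an input $v$ with time $t$, its *ordinary value* is $\mu_t+\mathbf 1[v\preceq\pi\text{ and }\pi_t=\mu_t]$. We set $f_{\mu,\pi}(v)=\pi_t$ if $v\preceq\pi$ and $t\in C(\pi)$. Otherwise $f_{\mu,\pi}(v)$ is the ordinary value.

The pair $(\mu,\pi)$ is admissible if $\pi_t=\mu_t$ for at most $\ell$ times in each epoch. By the Chernoff bound, the first hypothesis of Lemma 3.1 holds for large $\ell$. The transcript adversary lies exactly at the times in $C(\pi)$, so it gives $T$ NO answers with at most $\eta$ lies.

*Local learners.* The first guess for an input $v$ is $\mu_t$ if $v$ is current. If $v$ is old, it is the ordinary value, which is determined by $\mu$ and $w$. After each mistake on $v$, the local learner increases its guess for $v$ by $1$. So we can take $d=\ell+k\eta$, and $S=O(\ell)$.

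*Tests.* Let $U=\lceil16k\ln n\rceil+2k\eta$. A test is given by $U$ pairs $(t,y)$ with distinct times. A mask passes if $\mu_t=y$ for at most $\eta$ of the pairs. Since $\eta\le U/(2k)$, the Chernoff bound shows that a uniform mask passes with probability at most $e^{-U/(8k)}\le n^{-2}$. There are at most $(Tk)^U$ tests, so $m=O(\ln\ell)$. We choose the masks by Lemma 3.1, and then $\mathrm{opt}_{\rm ag}(F,\eta)\ge T$.

*The opening.* The learner keeps a set $R$ of times, initially empty. It also keeps a string $s$, which is reset to $w$ at the start of each phase. On a current input $v$ with time $t$, it acts as follows.

1. If $s\preceq v$, it guesses the recommended symbol $y$ for $v$ and $R$. If this is a mistake, it adds $t$ to $R$ and sets $s=vy$.
2. If $s\not\preceq v$, it guesses a symbol $y$ for which neither of $vy$ and $s$ is a prefix of the other. Such a symbol exists because $k\ge2$. If this is a mistake, it calls the phase *spoiled* and uses the general vote for the rest of the phase.

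When a phase ends, it is also called spoiled if $s$ is not a prefix of the new $w$. At the end of a spoiled phase, the times that were added during that phase are removed from $R$. The opening finishes when $U$ spoiled phases have ended.

Every spoiled phase contains a wrong guess $y$ on a current input $v$ with $vy\not\preceq\pi$. Indeed, in a spoiled phase the string $s$ comes from a wrong guess. Either $s\not\preceq\pi$, or case 2 produced a wrong guess whose string is incomparable with $s$. The learner can identify such a pair $(v,y)$ from the new $w$.

Let $t$ be the time of this $v$. If $\mu_t=y$, then the ordinary value of $v$ is $y$, because $vy\not\preceq\pi$. Since the guess was wrong, this forces $t\in C(\pi)$. Therefore the true mask passes the test formed from the $U$ spoiled phases, and Lemma 3.2 applies.

*Counting mistakes.* Let $R^*$ be the set of times added during the phases of the opening that ended unspoiled. Each $t\in R^*$ comes from a wrong guess $y$ on an input $v$ with $vy\preceq\pi$. Thus $f_{\mu,\pi}(v)\ne\pi_t$, so $t\notin C(\pi)$. When this guess was made, $R$ consisted exactly of the elements of $R^*$ before $t$. So Lemma 6.3 applies to $R^*$.

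Each other phase of the opening, including a possible unfinished one, has at most $L+1+S$ mistakes on current inputs. There are at most $U$ such phases, so they contribute $O(\ell\ln\ell)$ mistakes.

Let $t_0$ be the length of $w$ when the opening finishes, or $t_0=T$ if it never does. Note that $R^*\subseteq\{1,\dots,t_0\}$. As $\ell\to\infty$, we have $T=\Theta(\ell^3)$ and $(d+1)/L\to1/((1-\varepsilon)k)$. By Lemma 3.2, the total number of mistakes is at most
$$\frac{1}{1-\varepsilon}\left(|R^*|+\frac{T-t_0}{k}\right)+o(T).$$

We bound the expression in parentheses one segment at a time. A segment that ends by time $t_0$ contributes at most $T/(ph)$, by Lemma 6.3. A segment that starts after $t_0$ contributes $T/(pk)\le T/(ph)$. There is at most one other segment. If it contains $b\le T/(ph)$ elements of $R^*$, then it contributes at most
$$b+\frac{T/p-b}{k}\le\frac{T}{ph}\left(1+\frac{h-1}{k}\right).$$
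Adding the contributions, we obtain
$$\mathrm{opt}_{\rm bs}(F)\le\frac{1+o(1)}{1-\varepsilon}\cdot\frac Th\left(1+\frac{h-1}{pk}\right).$$
Since $\mathrm{opt}_{\rm ag}(F,\eta)\ge T$, the theorem follows by letting $\ell\to\infty$ and then $\varepsilon\to0$. ∎

**Corollary 6.4.** *For all $k\ge2$ and $\eta\ge1$, we have $h/2<\lambda(k,\eta)\le h$. Moreover, $\lambda(k,\eta)=(1-o(1))(\eta+1)$ if $\eta/k\to0$, and $\lambda(k,\eta)=(1-o(1))k$ if $\eta/k\to\infty$.*

*Proof.* The quantity $(h-1)/(pk)$ is less than $1/p\le1$, and it equals $\eta/k$ when $\eta<k$. Also, $p\to\infty$ when $\eta/k\to\infty$. ∎

When $k=2$ the bandit and standard models coincide, and Theorem 6.2 gives $\lambda(2,\eta)\ge4\eta/(2\eta+1)$. For example, a single lie can multiply an arbitrarily large mistake bound for a binary family by $4/3-o(1)$.

## 7 Discussion

We determined the price of ambiguity relative to bandit feedback up to an absolute constant factor for $k\ge3$, and to the leading term as $r\to\infty$. We have not determined the constant for any fixed $r\ge2$. For $r=2$, it lies between $1.5$ and $2.68$.

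For closure bounds, we found the exponent $r+1$, but a gap of $(\ln B)^{2r}$ remains. Are there two families with bandit mistake bound $B$ whose product requires $\Omega(B^3)$ mistakes?

For agnostic learning, our bounds on $\lambda(k,\eta)$ differ by a factor of less than $2$. We do not know whether $\lambda(k,\eta)=\min(\eta+1,k)$ always holds. The smallest open case is $4/3\le\lambda(2,1)\le2$.

Finally, our families have domains that are exponentially large in $T$, and the transcript adversary relies on the learner being deterministic. It would be interesting to know whether the price of ambiguity falls to about $k^{r-1}$ on domains of polynomial size, or when the learners in both models may use randomness.
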